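# How many rankings does distributed maximum likelihood classification need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $N$ sensors measures a common parameter, corrupted by Gaussian noise and by an offset drawn independently from a known finite alphabet. For two offsets, Chiuso, Fagnani, Schenato and Zampieri approximated the centralized maximum likelihood (ML) labels using one average and one ranking. We determine how far this approach extends. We consider algorithms built from rankings and from consensus stages of $B$ bits each, and assume that the limiting cost has a unique, nondegenerate minimizer. With boundedly many stages and polylogarithmic $B$, recovering the ML labels with high probability takes one ranking if the offsets are equally spaced, and two otherwise. The main result is the lower bound. For unequally spaced offsets and a known measurement law, a single ranking, with arbitrary keys and at any prescribed stage, is no better than none, up to logarithmic factors. Exact recovery then takes $\log_2(\log N/\log B)+O(1)$ stages for $\log^5N\le B\le N$.

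## I. INTRODUCTION

Many estimation algorithms for sensor networks are assembled from a few primitives that can be implemented by gossip, such as averaging [2] and ranking [3], [4]. Chiuso, Fagnani, Schenato and Zampieri [1] combined these two for the model

$$y_i=\theta+T_i+v_i,\qquad i=1,\dots,N, \tag{1}$$

where $\theta$ is a common parameter, $T_i$ is an offset from a finite alphabet $\mathcal A$, and $v_i$ is noise. For $\mathcal A=\{0,1\}$, each of their nodes chooses a label from its measurement, its rank and the network average. Under two conditions on the limiting cost, the fraction of labels that differ from the centralized ML labels tends to zero. They left larger alphabets as a direction for research. Later work [5] treats two classes that differ in noise variance by an iterative consensus scheme.

We show that the extension depends on the arithmetic of the alphabet. Assume that the limiting cost has a unique, nondegenerate minimizer and that the measurement law is known. For $\mathcal A=\{0,1,2\}$, one average and one suitably chosen ranking leave $O(\log N)$ disagreements with ML. For $\mathcal A=\{0,1,3\}$, one aggregate of polylogarithmically many bits and one concurrent ranking leave at least $N^{1/4-o(1)}$, whatever is aggregated and whatever is ranked. Removing them takes about $\log_2\log N$ successive aggregations, just as if no ranking were available. With a second ranking, four stages suffice for every alphabet.

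The closest earlier lower bounds concern search and selection. Repeated square roots, and hence $\log\log N$ steps, govern interpolation search [6] and its parallel version [7]. Selection from a randomly ordered stream with polylogarithmic memory takes $\Theta(\log\log N)$ passes [8], [9], and related bounds hold for randomly partitioned data [10]. We borrow the square-root recursion from this literature, together with the method of round elimination [11]. These bounds do not survive a ranking, which solves selection outright and delivers about $N\log N$ bits to the nodes. Our main new tool is a random division of the nodes between two players, adapted to the ranking keys. Each player can compute its own ranks, yet neither can locate the ML estimate.

Section II describes the model. Section III gives the algorithms and Section IV the lower bound. Section V treats unknown parameters, and Section VI concludes. The proofs are in the Appendix.

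## II. THE MODEL

Let $\mathcal A=\{a_1<\dots<a_m\}$, $m\ge2$, with gaps $d_g=a_{g+1}-a_g$. The alphabet is *equally spaced* if all gaps coincide. As in Sections V and VIII of [1], the $T_i$ are i.i.d., here with $\mathbb P(T_i=a_g)=p_g>0$. The $v_i$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$. Thus the $y_i$ are i.i.d. with a positive, bounded, Lipschitz density $f$.

We write $L=\log N$ and take $N$ large. The letters $c,C$ denote positive constants depending only on $\mathcal A$ and $f$.

### A. The maximum likelihood estimator

Let $Q(x)$ be the symbol nearest to $x$, the lower one in case of a tie. Joint maximization of the likelihood over $\theta$ and $T$ gives

$$\hat\theta\in\operatorname*{argmin}_t C_N(t),\qquad C_N(t)=\sum_i\operatorname{dist}(y_i-t,\mathcal A)^2,\qquad \hat T^{ML}_i=Q(y_i-\hat\theta).$$

The following plays the role of the conditions in [1, Corollary 12].

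*Assumption 1:* The function $\mathcal C(t)=\mathbb E\operatorname{dist}(y_1-t,\mathcal A)^2$ has a unique minimizer $t^*$, and $\mathcal C''(t^*)>0$.

*Proposition 2:* For every $\mathcal A$ and $p$, Assumption 1 holds if $\sigma$ is small enough.

Assumption 1 is in force from now on. Put

$$b_g=t^*+\frac{a_g+a_{g+1}}2,\qquad \gamma=\tfrac12\mathcal C''(t^*)=1-\sum_{g<m}d_gf(b_g)\in(0,1).$$

Let $w=L\sqrt N$ and $W=(-w,w]$. Node $i$ is *active* if $y_i=b_g+z/N$ for some $g$ and some $z\in W$. It then has *mark* $g_i=g$ and *position* $z_i=z$. Let $n_g(J)$ count the nodes with mark $g$ and position in $J$.

Set $\hat u=N(\hat\theta-t^*)$. An active node has ML label $a_{g_i}$ if $z_i\le\hat u$ and $a_{g_i+1}$ otherwise, provided $\hat u\in W$. Half the right derivative of $C_N$ is the *score*

$$H(u)=\sum_i\bigl[t+Q(y_i-t)-y_i\bigr],\qquad t=t^*+u/N. \tag{2}$$

Let $\varphi_u(y_i)=d_{g_i}\mathbf 1\{z_i\le u\}$ for active nodes, and $\varphi_u(y_i)=0$ for the others. Then, for $|u|\le w$,

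$$H(u)=H(-w)+u+w-\sum_i\varphi_u(y_i). \tag{3}$$

*Lemma 3:* There is an event $G$ with $\mathbb P(G)\to1$ on which $\max_i|y_i|\le L$, $|\hat u|\le w/2$, and

$$\bigl|n_g(J)-f(b_g)|J|\bigr|\le C\bigl(\sqrt{|J|L}+L\bigr), \tag{4}$$

$$|H(u)-\gamma(u-\hat u)|\le C\bigl(\sqrt{|u-\hat u|L}+L\bigr) \tag{5}$$

for all $g$, all intervals $J\subseteq W$ and all $|u|\le w$. Moreover, (4) holds with $f(b_g)/2$ for each of the halves $\{i\le N/2\}$ and $\{i>N/2\}$.

Let $H_0$ be the sum (2) at $u=-w$, with each term clipped to $[-N,N]$ and rounded to a multiple of $1/N$. It takes $O(L)$ bits, and $|H_0-H(-w)|\le1$ on $G$.

### B. Algorithms built from consensus and ranking

*Definition 4:* In an *$(r,B)$-algorithm*, node $i$ initially knows $i$, $y_i$, $N$, the measurement law and a shared random seed. There are $r$ stages.

- In each stage, every node submits an element of a commutative monoid with at most $2^B$ elements, and all nodes learn the sum.
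- Certain stages, fixed in advance, also include a *ranking*. Every node chooses a real key at the start of the stage and learns the rank of its key at the end. Ties are broken by node number.

Finally each node outputs a label. Submissions, keys and outputs are arbitrary measurable functions of what the node knows. We write $\mathrm{err}$ for the number of outputs that differ from $\hat T^{ML}$.

This covers sums, histograms, maxima and sketches. An average to inverse polynomial precision costs $O(L)$ bits. With averages computed to that precision, the classifier of [1] is a $(1,O(L))$-algorithm with one ranking. Some limit on precision is necessary, since one exact real sum can encode all the rounded measurements.

Schemes that route individual measurements, or that use intermediate gossip states, are outside the definition. Giving the law to the nodes strengthens the lower bound. Section V removes this knowledge from the algorithms.

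## III. DECENTRALIZED ESTIMATORS

A rank counts every node once, whereas (3) weights each node by its gap. Algorithm 1 uses a first ranking to thin the nodes of each mark in proportion to their gap. A second ranking then evaluates (3). Let $d=\max_gd_g$, and let $C_1,C_2$ be large constants.

---

**Algorithm 1** Classification with two rankings

1. *Stage 1.* Compute $H_0$ and the counts $N_g=|\{i:y_i\le b_g-w/N\}|$. Rank the $y_i$, obtaining ranks $o_i$.
2. An active node with mark $g$ and $n=o_i-N_g$ is *selected* if $\lfloor nd_g/d\rfloor>\lfloor(n-1)d_g/d\rfloor$.
3. *Stage 2.* Rank with key $z_i$ for selected nodes and $w+1$ for the others. A selected node of rank $o_i'$ sets $\hat H_i=H_0+z_i+w-d\,o_i'$.
4. *Stage 3.* Compute the average $\bar u$ of $\lfloor z_i\rfloor$ over the selected nodes with $|\hat H_i|\le C_1L$.
5. *Stage 4.* Recover the positions within $C_2L$ of $\bar u$, and minimize the cost on that interval (Lemma 10).

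---

If $\mathcal A$ is equally spaced, every active node is selected. The first ranking can then be omitted and the second moved to Stage 1. For $\mathcal A=\{0,1\}$, the threshold test in [1, (13)] is exactly $H(z_i)>-1/2$, so classifying by the sign of $\hat H_i$ extends that test.

*Theorem 5:* The following hold with probability tending to one.

(a) For every alphabet, a $(4,O(L^2))$-algorithm with two rankings has $\mathrm{err}=0$.

(b) If $\mathcal A$ is equally spaced, a $(1,O(L))$-algorithm with one ranking has $\mathrm{err}=O(L)$, and a $(3,O(L^2))$-algorithm with one ranking has $\mathrm{err}=0$.

Without rankings, one can locate $\hat u$ by parallel interpolation. Define

$$D_r=\frac{(B\sqrt N)^{2^{-r}}}{B},\qquad B_r=N^{1/(2^{r+1}-2)}.$$

Then $D_0=\sqrt N$, and $D_r=\sqrt{D_{r-1}/B}=(B_r/B)^{1-2^{-r}}$ for $r\ge1$.

*Theorem 6:* Let $r\ge1$ and $B\ge CL$. There is an $(r,B)$-algorithm without rankings for which $\mathrm{err}=O(L^2(D_r+1))$ with probability tending to one. If $B\ge L^4B_r$, there is one for which $\mathrm{err}=0$ with probability tending to one.

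## IV. THE LOWER BOUND

*Theorem 7:* Let $r\ge1$, $B\ge L$ and $D_r\ge L^{50}$. Consider an $(r,B)$-algorithm in any of the following cases:

(a) it uses no ranking;

(b) it uses one ranking, and $\mathcal A$ is not equally spaced;

(c) it uses one ranking, with keys $y_i$, and $m\ge3$.

Then
$$\mathbb P\bigl(\mathrm{err}\ge D_r/L^{50}\bigr)\to1,$$
uniformly over $r$, $B$ and the algorithm.

By Theorem 6, the bound is sharp up to logarithmic factors, whose exponents we have not optimized. In case (b), the keys may depend on the node and on the results of all earlier stages. Case (c) shows that ranking the measurements themselves, as in [1], stops helping as soon as there are three classes.

*Corollary 8:* Let $\kappa=1$ if $\mathcal A$ is equally spaced and $\kappa=2$ otherwise, and let $L^5\le B\le N$. With $\kappa$ rankings, four stages suffice to have $\mathbb P(\mathrm{err}=0)\to1$. With fewer than $\kappa$ rankings, the number of stages necessary and sufficient is

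$$\log_2\frac{\log N}{\log B}+O(1).$$

We indicate why unequal gaps matter. Cut the axis of keys into intervals and give each interval to one of two players. Once the interval of every node is public, each player can compute its own ranks. Now compare the two keys that a node would use at the same position under two marks with different gaps. If they lie in one interval, the mark stays hidden, and so does the node's weight in (3). If instead many such pairs are separated by one cut, both players hold hidden positions near $\hat u$. Lemma 12 shows that a random dyadic choice of cuts exploits one of these effects at every relevant scale, with probability at least $c/L$.

## V. GENERALIZATION

Theorem 7 applies a fortiori when the law is unknown. The algorithms adapt at the cost of one stage.

*Proposition 9:* Suppose the nodes know only that $(\theta,\sigma,p)$ lies in a given compact set on which $\sigma>0$, all $p_g>0$, and Assumption 1 holds. Then Theorems 5 and 6 hold with one additional initial stage of $O(L)$ bits. Consequently, Corollary 8 holds with five stages in place of four.

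## VI. CONCLUSIONS

Within Definition 4 and under Assumption 1, the single-ranking method of [1] extends exactly to the equally spaced alphabets. For every other alphabet, one ranking improves on consensus alone by at most logarithmic factors, while two rankings give exact recovery in boundedly many stages.

As in [1], accuracy here means agreement with the centralized ML labels, which may differ from the true ones. The correct logarithmic factors and the case of a vector parameter remain open.

## APPENDIX

### A. Preliminaries

*Proof of Proposition 2.* Take $\theta=0$ and let $p_{\min}=\min_gp_g$. At $\sigma=0$ we have $\mathcal C(0)=0$ and $\mathcal C(t)\ge p_{\min}t^2$, because one of $a_1-t$ and $a_m-t$ is at distance $|t|$ from $\mathcal A$. By Minkowski's inequality, noise changes $\sqrt{\mathcal C(t)}$ by at most $\sigma$. Every minimizer therefore satisfies $|t|\le2\sigma/\sqrt{p_{\min}}$. On this interval,
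$$\tfrac12\mathcal C''(t)=1-\sum_gd_gf\bigl(t+(a_g+a_{g+1})/2\bigr)\to1$$
uniformly as $\sigma\to0$. ∎

*Proof of Lemma 3.* The derivative $C_N'/N$ is a linear combination of $t$, a constant, the sample mean and $m-1$ values of the empirical distribution function. The central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$\eta:=\sup_t|C_N'(t)/N-\mathcal C'(t)|=O_{\mathbb P}(N^{-1/2}).$$
Assumption 1 and quadratic growth at infinity give $\mathcal C(t)-\mathcal C(t^*)\ge c(t-t^*)^2$. Hence $c(\hat\theta-t^*)^2\le\eta|\hat\theta-t^*|$, and $\hat u=O_{\mathbb P}(\sqrt N)$.

The count $n_g(J)$ is binomial with mean $f(b_g)|J|+O(|J|w/N)$, and $|J|w/N\le\sqrt{|J|}$. Bernstein's inequality and a union bound give (4) for integer endpoints, and monotonicity extends it to all intervals. The same argument applies to each half.

Since $C_N'$ jumps only downwards, $C_N$ is differentiable at a minimizer, so $H(\hat u)=0$. Now (3) and (4) give (5). The bound on $\max|y_i|$ follows from Gaussian tails. ∎

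### B. The algorithms

*Lemma 10:* Suppose that on $G$ all nodes know an interval $J\subseteq[-w,w]$ containing $\hat u$, of length at most a prescribed $R\ge L$. Then one more stage of $O(RL)$ bits gives $\mathrm{err}=0$ with probability tending to one.

*Proof.* Put $\epsilon=N^{-2m-2}$. Aggregate $H$ at the left end of $J$, rounding each term to a multiple of $\epsilon$. By (4), at most $CR$ positions lie in $J$. For each mark, aggregate their number and the first $\lceil CR\rceil$ power sums of the integers $\lfloor z_i/\epsilon\rfloor$, modulo a sufficiently large prime of size $N^{O(1)}$. Newton's identities recover these integers, as in [12].

Since $dC_N/du=2H/N$, every node now knows $C_N$ on $J$ up to an additive constant and an error $O(N\epsilon)$. All nodes classify using the same minimizer of this approximation. The resulting labeling $T$ has cost
$$\Gamma(T):=\min_t\sum_i(y_i-t-T_i)^2\le\Gamma(\hat T^{ML})+O(N^{-2m-1}).$$

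With probability tending to one, the inactive nodes alone use all symbols. Both labelings are then nondecreasing surjective functions of the rank of $y_i$. There are at most $N^{m-1}$ such functions.

Take two distinct ones, with difference $(e_j)$ and mean difference $\bar e$. Their costs differ by $-2\sum_j(e_j-\bar e)y_{[j]}$ plus a constant, where the $y_{[j]}$ are the order statistics. Since $e_1=0$, some $j$ has $2|e_j-\bar e|\ge\min_gd_g$. When node $i$ has rank $j$ and the other measurements are fixed, the cost difference is affine in $y_i$ with at least this absolute slope. Summing over $i$, its absolute value is at most $N^{-2m}$ with probability $O(N^{1-2m})$.

By a union bound, all these costs are $N^{-2m}$-separated with probability $1-O(1/N)$. In that case $T=\hat T^{ML}$. ∎

*Proof of Theorem 5.* Work on $G$. The number of selected nodes with mark $g$ and position at most $u$ is $\lfloor n_g((-w,u])d_g/d\rfloor$. By (3), $\hat H_i=H(z_i)+O(1)$.

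By (5), every node used in Stage 3 is within $O(L)$ of $\hat u$. Such a node exists: all nodes whose mark has the largest gap are selected, and (4) places one within $O(L)$ of $\hat u$. Thus $|\bar u-\hat u|\le C_2L$, and Lemma 10 proves (a).

For equal gaps, Stages 1 and 2 merge, which gives the second claim of (b). For the first claim, an active node outputs $a_{g_i+1}$ if $\hat H_i>0$ and $a_{g_i}$ otherwise. An inactive node outputs $Q(y_i-t^*)$. By (5), errors occur only within $O(L)$ of $\hat u$, and (4) bounds their number. ∎

*Proof of Theorem 6.* Work on $G$, and suppose $\hat u$ is known to lie in an interval of radius $R_{k-1}$, with $R_0=w$. In stage $k$, evaluate $H$ to within $1$ on a grid of $\Theta(B/L)$ points of that interval, with spacing $\ell=O(LR_{k-1}/B)$.

Let $x$ minimize the computed $|H|$. By (5), $|x-\hat u|=O(\ell+L)$. A second use of (5) gives
$$|x-H(x)/\gamma-\hat u|=O\bigl(\sqrt{\ell L}+L\bigr).$$
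We may therefore take $R_k=CL(\sqrt{R_{k-1}/B}+1)$. Induction gives $R_k=O(L^2(D_k+1))$, uniformly in $k$. Classifying with the final estimate and using (4) proves the first claim.

If $B\ge L^4B_r$, then $D_{r-1}\le B_r$. Apply Lemma 10 after $r-1$ stages. It needs $O(L^3B_r)\le B$ bits. ∎

### C. Proof of Theorem 7

Fix the shared seed. Let $s$ be the stage of the ranking, with $s=r+1$ in case (a). The hypothesis on $D_r$ implies $r\le L$.

We use the following consequence of the Berry–Esseen theorem. If $S$ is a sum of independent variables whose absolute third central moments total at most $C\operatorname{Var}S$, then

$$\sup_a\mathbb P(|S-a|\le x)\le Cx/\sqrt{\operatorname{Var}S}\qquad(x\ge1). \tag{6}$$

Let $\tilde H$ be given by (3) with $H_0$ in place of $H(-w)$. On $G$ it also satisfies (5).

**1) Scales.** Put $\Delta_0=\sqrt N$. Choose lengths of the form $2w/2^n$ such that

$$\ell_k\in\bigl(\tfrac12,1\bigr]\cdot\frac{\Delta_{k-1}}{BL^7},\quad \Delta_k=\frac{\sqrt{\ell_k}}{L^{16}}\quad(1\le k\le r),\qquad \ell_{r+1}\in\bigl(\tfrac12,1\bigr]\cdot\frac{\Delta_r}{L^3}.$$

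Then $\Delta_k^2\ge\Delta_{k-1}/(BL^{40})$. By induction, $\Delta_k\ge D_k/L^{40}\ge L^{10}$. In particular, $\ell_k\ge L^{52}$ for $k\le r$.

Partition $W$ into *cells of level $k$*, of the form $(x,x+\ell_k]$. These partitions are nested. Write $I_k(u)$ for the cell of level $k$ containing $u$. The endpoints of the cells of level $r+1$ are called *grid points*.

**2) The record.** We expose information about the data in $r$ steps. The *record* $\rho$ is the list of announcements so far. An announcement is *individual* if it is a finite-valued function of one measurement. The other announcements are partial sums and one auxiliary random choice.

Let $\mathbb P_\rho$ be the conditional law of the data given $\rho$. Let $\mu_\rho$ be the product law obtained by imposing only the individual announcements in $\rho$.

Step $k$ either aborts or selects a cell $I_k\subset I_{k-1}$ of level $k$, where $I_0=W$. After step $k\ge1$, the nodes with position in $I_k$ are called *inside*. After step $0$ all nodes are inside. The nodes are divided between two *players*, initially the two halves. Step $k$ has two parts.

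(i) Each player announces the sum of its stage-$k$ submissions and, if $k=1$, its part of $H_0$. Every node announces whether it has a position in $I_{k-1}$ and, if so, its cell of level $k$.

(ii) The cells $(x,x+\ell_k]\subset I_{k-1}$ are scanned from left to right. While $\tilde H(x)<-\gamma\ell_k$, the marks of the nodes in the cell are announced and the scan continues. The first cell with $\tilde H(x)\ge-\gamma\ell_k$ becomes $I_k$, and its marks are not announced. We abort unless this cell exists, $\tilde H(x)\le0$, and $x$ was uncertain after step $k-1$.

Here every point is *uncertain* after step $0$. After step $k\ge1$, a point $u$ is uncertain if, for each player, the sum of $\varphi_u(y_i)$ over its inside nodes has $\mu_\rho$-variance at least $\Delta_k^2/2$. Each value $\tilde H(x)$ needed in the scan is determined by the record at that time.

Step $s$ has an addition. The record $\rho$ after step $s-1$ determines the keys as functions $K_i(y_i)$. Order the pairs $(i,y)$ lexicographically by $(K_i(y),i,y)$. Draw a uniform inside node $\iota$ and a measurement $Y$ from its marginal under $\mu_\rho$, and let $q(i,y)$ be the probability that $(\iota,Y)$ precedes $(i,y)$. Then $q$ is nondecreasing in this order, and $q(\iota,Y)$ is uniform on $[0,1]$.

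A *splitting* is a partition of $[0,1]$ into finitely many intervals, called *atoms*, each colored red or blue. Node $i$ has the atom and color of $q(i,y_i)$. At the start of step $s$ we draw and announce a splitting, independently of the data given $\rho$. Its law is specified in Lemma 12, and is arbitrary if $\rho$ is incompatible with $G$. In part (i), every node also announces its atom, and each half announces the red and blue parts of all its sums so far. At the end of step $s$, the two colors become the players.

The rank of a node is the number of nodes in lower atoms plus its rank within its own atom. Hence each player can always compute its submissions, and finally its outputs, from the record and its own data.

The players' data are also independent under $\mathbb P_\rho$. Indeed, for a fixed record, each announcement constrains the data of one player. At the change of players, the constraints on the sums of a half are implied by those on their red and blue parts. The conditioning event is therefore still a product set.

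**3) The inside nodes are nearly independent.** After step $k$, let $\delta_k^\pi$ be the total variation distance between the laws of player $\pi$'s inside measurements under $\mathbb P_\rho$ and under $\mu_\rho$. Let $\delta_k$ be the sum over the two players, with $\delta_k=0$ after an abort. Note that $\delta_0=0$, and that $\delta_k$ bounds the distance for all inside measurements jointly.

The *hybrid law for $\pi$* draws $\pi$'s data from $\mathbb P_\rho$ and, independently, the other player's data from $\mu_\rho$. Consider a $[0,1]$-valued function of $\pi$'s data and the inside measurements of the other player $\pi'$. Passing to the hybrid law changes its mean by at most $\delta_k^{\pi'}$. Under the hybrid law, (6) gives

$$\mathbb P\bigl(|\tilde H(u)|\le x\mid\pi\text{'s data}\bigr)\le Cx/\Delta_k \tag{7}$$

for uncertain $u$ and $x\ge1$. For $k\ge1$ the summands are bounded. For $k=0$ they are i.i.d., with variance bounded below and third moment bounded above.

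*Lemma 11:* $\mathbb E\delta_k\le Cr/L^3$ for all $k\le r$.

*Proof.* The law $\mathbb P_\rho$ is $\mu_\rho$ conditioned on the announced sums. Consider the relative entropy $Z=\mathrm{KL}(\mathbb P_\rho\|\mu_\rho)$. By the chain rule, an individual announcement does not increase its mean. Announcing a sum increases its mean by the conditional entropy of that sum. Drawing the splitting leaves it unchanged. Thus $\mathbb EZ\le CrB$ throughout.

Consider the record after part (i) of step $k$, and fix a player $\pi$. Let $X_j$ be its measurements in the $j$th cell of $I_{k-1}$. Let $\epsilon_j$ be the total variation distance between the $\mu$-law of $X_j$ and its law given the record and $\pi$'s marks in the earlier cells. The $X_j$ are independent under $\mu$. The chain rule, convexity of relative entropy and Pinsker's inequality give

$$\mathbb E\sum_j\epsilon_j^2\le CrB.$$

By independence of the players, $\epsilon_j$ depends only on $\pi$'s data, the record after step $k-1$ and, for $k=s$, the splitting. If the scan selects cell $j^*$, the new distance for $\pi$ is $\epsilon_{j^*}$. Set $\epsilon_{j^*}=0$ on abort.

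Given the record after step $k-1$, the index $j^*$ is a function of the inside measurements. The event $j^*=j$ requires the left endpoint $x_j$ of cell $j$ to be uncertain and to satisfy $|\tilde H(x_j)|\le\ell_k$. Pass to the hybrid law and use (7) and the Cauchy–Schwarz inequality:

$$\mathbb E\epsilon_{j^*}\le\mathbb E\delta_{k-1}^{\pi'}+\Bigl(\frac{C\ell_k}{\Delta_{k-1}}\,\mathbb E\sum_j\epsilon_j^2\Bigr)^{1/2}\le\mathbb E\delta_{k-1}^{\pi'}+\frac C{L^3}.$$

Sum over the players and iterate. At the single change of players, each color's distance is at most the joint distance, which costs a factor of at most two. ∎

**4) Choosing the splitting.** Consider case (b) or (c). Fix a record $\rho$ after step $s-1$ that has not aborted and is compatible with $G$. Let $n$ be the number of inside nodes. Under $\mu_\rho$, the pair $(g_i,z_i)$ of each inside node has density between $c/n$ and $C/n$ for $z_i\in I_{s-1}$. For $s>1$, this follows from (4).

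An *item* is a pair $(i,z)$ with $i$ inside and $z\in I_{s-1}$. Let $\lambda$ be the product of the uniform probability on the inside nodes and Lebesgue measure.

For a splitting, a color $\pi$ and a cell $I\subset I_{s-1}$, define

$$V_\pi(I,u)=\sum_{i\text{ of color }\pi,\ z_i\in I}\operatorname{Var}\bigl(\varphi_u(y_i)\mid z_i\in I,\text{ atom of }i\bigr).$$

For $I=I_k$ with $k\ge s$, this is the variance in the definition of an uncertain point. Its $\mu_\rho$-mean is

$$\bar V_\pi(I,u)=\sum_i\ \sum_{A\text{ of color }\pi}\ \min_a\mathbb E_{\mu_\rho}\bigl[(\varphi_u(y_i)-a)^2;\ z_i\in I,\ q(i,y_i)\in A\bigr], \tag{8}$$

where $A$ ranges over atoms. By the density bound, (8) is $C$-Lipschitz in $u$.

Call a splitting *good for $z$* if $\bar V_\pi(I_k(z),z)\ge2\Delta_k^2$ for both colors and all $s\le k\le r$.

*Lemma 12:* There are a random splitting and a set of *bad* items with the following properties. In each cell of level $s$, the bad items have $\lambda$-measure at most $C\ell_s/L^5$. If $(i,z)$ is not bad, the splitting is good for $z$ with probability at least $c/L$.

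*Proof.* Choose two adjacent marks $g,g'$, with $d_g\ne d_{g'}$ in case (b). Put $h=\lceil\log_2N\rceil$. Let $P(i,z)$ be the deepest dyadic subinterval of $[0,1]$, of depth at most $h$, that contains both

$$q(i,b_g+z/N)\quad\text{and}\quad q(i,b_{g'}+z/N). \tag{9}$$

To draw the splitting, choose $j$ uniformly in $\{0,\dots,h\}$. Independently, each dyadic interval of depth $j$ becomes a red atom, becomes a blue atom, or is *halved* into one atom of each color. Each option has probability $1/3$.

Fix a cell $I$ of level $k\in[s,r]$ and write $\ell=\ell_k$. Let $S_P$ be the set of items with position in $I$ and $P(i,z)=P$. Let $\alpha_{P,i}(u)$ and $\beta_{P,i}(u)$ be the Lebesgue measures of the parts of $\{z:(i,z)\in S_P\}$ to the left and to the right of $u$. We obtain two lower bounds from (8).

First, in case (b), suppose $P$ is an atom. For node $i$, the values $\varphi_u=d_g$ and $\varphi_u=d_{g'}$ each occur in this atom with probability at least $c\alpha_{P,i}(u)/n$. These values differ, so $P$ contributes to its color at least

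$$c\,\lambda(S_P\cap\{z\le u\}). \tag{10}$$

Second, suppose $P$ has depth less than $h$ and is halved. For each item of $S_P$, each half contains exactly one of the points (9). Since $\varphi_u\ge c$ to the left of $u$ and $\varphi_u=0$ to its right, each color receives at least

$$c\,M_P(u),\qquad M_P(u):=\frac1n\sum_i\min\{\alpha_{P,i}(u),\beta_{P,i}(u)\}. \tag{11}$$

Call $P$ *heavy* in $I$ if $\lambda(S_P)\ge\ell/L^9$, and *light* otherwise. At most $L^9$ intervals are heavy. Intervals of depth $h$ are light, since uniformity of $q$ gives $\lambda(S_P)\le Cn2^{-h}\le C$. We declare the following items bad.

- *Items $(i,z)$ in a heavy $S_P$ with $M_P(z)<\ell/L^{30}$.* Put $\eta=L^{-15}$. The items of $S_P$ with $\min\{\alpha_{P,i}(z),\beta_{P,i}(z)\}<\eta\ell$ have measure at most $2\eta\ell$. If $M_P(z)<\eta^2\ell$, this minimum reaches $\eta\ell$ for at most a fraction $\eta$ of the nodes. Each heavy $P$ thus contributes at most $3\eta\ell$, for a total of at most $3\ell/L^6$.
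- *In case (b), items $(i,z)\in Y_j$ with $\lambda(Y_j\cap\{z'\le z\})<\ell/L^7$*, where $Y_j$ is the union of the light $S_P$ of depth $j$. Their total measure is at most $(h+1)\ell/L^7$.
- *In case (c), all items in light sets.* The key is $y_i$, so the points (9) are separated by the mass of mark $g$ to the right of $z$ and of the next mark to the left of $z$, together with any mass between these marks. This is at least $c$. Only boundedly many $P$ therefore occur, and these items have measure at most $C\ell/L^9$.

Summing over at most $L$ levels proves the measure bound.

Now let $(i,z)$ not be bad, and put $P_0=P(i,z)$. With probability $1/(3(h+1))$, the chosen depth $j$ is that of $P_0$ and $P_0$ is halved. Condition on this event, and consider $I=I_k(z)$.

If $P_0$ is heavy in $I$, then (11) gives $\bar V_\pi(I,z)\ge c\ell_k/L^{30}\ge2\Delta_k^2$ for both colors.

Otherwise we are in case (b). The other light intervals of depth $j$ have weights $\lambda(S_P\cap\{z'\le z\})$ that are each at most $\ell_k/L^9$ and total at least $\ell_k/(2L^7)$. Each becomes an atom of color $\pi$ independently with probability $1/3$. By Chebyshev's inequality, color $\pi$ receives a sixth of the total weight except with probability $C/L^2$. Then (10) gives $\bar V_\pi(I,z)\ge2\Delta_k^2$.

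A union bound over the two colors and at most $L$ levels completes the proof. ∎

**5) The scan follows the ML estimate.** Let $\xi=\hat u+U$, with $U$ independent and uniform on $[0,1]$. Call a point *interior* if it is at least $\ell_k/L^5$ from both ends of its cell of level $k$, for every $1\le k\le r$. Let $G'$ be the event that $G$ holds and $\xi$ is interior.

Given data in $G$, the density of $\xi$ at $x$ is at most

$$\mathbf 1\{|\tilde H(x)|\le CL\}, \tag{12}$$

by (5). By (6), the mean of (12) is at most $CL/\sqrt N$. The non-interior points of $W$ have measure at most $4rw/L^5$. Hence $\mathbb P(G')\to1$.

Suppose $G'$ holds, step $k-1$ has ended with $\xi\in I_{k-1}$, and all grid points within $\Delta_{k-1}$ of $\xi$ are uncertain. We claim that step $k$ selects $I_k(\xi)$.

The left end $x$ of that cell satisfies
$$\frac{\ell_k}{2L^5}\le\hat u-x\le\ell_k-\frac{\ell_k}{L^5}.$$
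The error in (5) is $O(\ell_k/L^{25})$, so $-\gamma\ell_k<\tilde H(x)<0$. Every earlier endpoint $x'$ has $\hat u-x'\ge\ell_k(1+L^{-5}/2)$. There the relative error in (5) is $O(L^{-25})$, so $\tilde H(x')<-\gamma\ell_k$. Finally, $x$ is uncertain because $|x-\xi|\le\ell_k\le\Delta_{k-1}$. This proves the claim.

For $k<s$, the uncertainty hypothesis holds again after step $k$. Each half has at least $c\ell_k$ inside nodes, and for $|u-\xi|\le\Delta_k$ each of them has $\operatorname{Var}\varphi_u\ge c/L^5$. Thus on $G'$ the process completes step $s-1$ with $\xi\in I_{s-1}$. In case (a), put $G''=G'$ and go to part 6.

In cases (b) and (c), draw an independent uniform node $\iota$ among those inside after step $s-1$. We claim that

$$\mathbb P\bigl(G',\ (\iota,\xi)\text{ is bad}\bigr)\le C/L. \tag{13}$$

For $s=1$, the bad items have measure at most $Cw/L^5$, and the density bound $CL/\sqrt N$ suffices.

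For $s>1$, write $\ell=\ell_{s-1}$ and let $x_0$ be the left end of $I_{s-1}$. By (5), $\xi$ is within $C\sqrt{\ell L}$ of $x_0-\tilde H(x_0)/\gamma$, a point determined by the record. The bad items in this window have measure at most $C\sqrt{\ell L}/L^5$.

Given the data, the probability in (13) is at most the $\lambda$-integral of (12) over those bad items with interior position, truncated at $1$. This is a function of the record and the inside measurements. Replacing their law by $\mu_\rho$ costs at most $\mathbb E\delta_{s-1}$. Under $\mu_\rho$, (6) bounds the mean of (12) at an interior point by $CL/\sqrt{\ell/L^5}$. The total is at most
$$\mathbb E\delta_{s-1}+C\,\frac{\sqrt{\ell L}}{L^5}\cdot\frac{L^{7/2}}{\sqrt\ell}\le\frac CL,$$
which proves (13).

Let $F$ be the event that $V_\pi(I,u)<\Delta_k^2/2$ although $\bar V_\pi(I,u)\ge\Delta_k^2$, for some color, some cell $I\subset I_{s-1}$ of level $k\in[s,r]$ and some grid point $u\in I$. There are at most $N$ such choices. Under $\mu_\rho$, each $V_\pi(I,u)$ is a sum of independent, bounded, nonnegative terms. Chernoff's bound and Lemma 11 give

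$$\mathbb P(F)\le Ne^{-cL^{20}}+\mathbb E\delta_{s-1}\le Cr/L^3. \tag{14}$$

Let $G''$ be the event that $G'$ holds, the splitting is good for $\xi$, and $F$ fails. On $G''$, the Lipschitz property of (8) gives $V_\pi(I_k(\xi),u)\ge\Delta_k^2/2$ for all $s\le k\le r$ and all grid points $u$ within $\Delta_k$ of $\xi$. The induction therefore continues through step $r$.

**6) Counting the errors.** In all cases, on $G''$ the process ends with $I_r=I_r(\xi)$, and every grid point within $\Delta_r$ of $\xi$ is uncertain.

By (4), we can choose $\tau=c\ell_{r+1}$ so that on $G$ every cell of level $r+1$ contains at least $4\tau$ positions. Note that $\tau\ge D_r/L^{50}$.

Player $\pi$ calls such a cell *low* if at least $\tau$ of its nodes there output their lower symbol $a_{g_i}$. Let $u_\pi$ be the left end of its rightmost low cell in $I_r$, if there is one. This is a function of the record and of $\pi$'s data.

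Suppose $G''$ holds and $\mathrm{err}<\tau$. No cell entirely to the right of $\hat u$ is low. The cell just before the one containing $\hat u$ lies in $I_r$, and one player has at least $2\tau$ nodes in it. That cell is low for this player. Hence $|u_\pi-\hat u|\le2\ell_{r+1}$, so $u_\pi$ is uncertain and $|\tilde H(u_\pi)|\le C\ell_{r+1}$. Applying (7) to each player and using Lemma 11,

$$\mathbb P(G'',\ \mathrm{err}<\tau)\le\mathbb E\delta_r+C\ell_{r+1}/\Delta_r\le Cr/L^3. \tag{15}$$

This proves case (a).

In the other cases, condition on the data, $\iota$ and $\xi$. On $G'$, unless $(\iota,\xi)$ is bad, the splitting is good for $\xi$ with probability at least $c/L$. The algorithm's output does not depend on the splitting. Combining (13)–(15),

$$\mathbb P(\mathrm{err}<\tau)\le1-\mathbb P(G')+\frac CL+CL\cdot\frac r{L^3}\to0.$$

All bounds are uniform in $r$, $B$, the algorithm and its seed. ∎

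### D. The remaining proofs

*Proof of Corollary 8.* The first claim is Theorem 5. With fewer than $\kappa$ rankings, Theorem 7 applies. If $B_r\ge B^{21}$, then $D_r\ge(B_r/B)^{1/2}\ge L^{50}$, and exact recovery fails with probability tending to one. If $B_r\le B^{1/5}$, then $B\ge L^4B_r$, and Theorem 6 gives exact recovery. Both thresholds occur at $r=\log_2(\log N/\log B)+O(1)$. ∎

*Proof of Proposition 9.* The characteristic function of $y_i$ is
$$e^{\mathrm i\theta x-\sigma^2x^2/2}\sum_gp_ge^{\mathrm ia_gx}.$$
The last factor is bounded and does not tend to zero as $x\to\infty$. The law therefore determines $\sigma$, and then $\theta$ and $p$. Differentiating and comparing growth in $x$ shows that the parametrization also has injective differential.

By compactness, finitely many values of the distribution function determine the parameters, with a Lipschitz inverse. One stage of $O(L)$ bits computes their empirical versions. Minimum distance fitting then estimates the parameters to within $O_{\mathbb P}(N^{-1/2})$. By Assumption 1 and the implicit function theorem, the same accuracy holds for $t^*$ and $\gamma$.

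Run the algorithms with these estimates, choosing the constants uniformly over the compact set. The window moves by $O_{\mathbb P}(\sqrt N)=o(w)$. The proof of Lemma 3 applies simultaneously to all intervals in $2W$, so its conclusions hold on the moved window. The separation event in Lemma 10 does not depend on the window. The error in $\gamma$ adds $O_{\mathbb P}(N^{-1/2})(\ell+L)$ to each interpolation step, which is absorbed by $\sqrt{\ell L}+L$. The proofs of Theorems 5 and 6 are otherwise unchanged. ∎
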